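# An Optimal RKHS for Manifold Co-Regularization Far Below the Connectivity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold co-regularization saves labels by favoring those functions of an ambient Reproducing Kernel Hilbert Space (RKHS) that agree with a smooth function on a neighborhood graph. We determine how much unlabeled data this saving requires. Suppose that neighborhoods have mass about $1/N$ and that the ambient space alone would need about $D$ labels. Suppose also that the regression function is an ambient function for which the population regularizer guarantees squared error $\delta$ from few labels. Let $D$ and the unlabeled sample size be fixed powers of $N$, the latter strictly between $(DN^t)^{1/(t+1)}$ and $(DN^{t+1})^{1/(t+2)}$. We prove that the minimax error converges to $\min\{1,\delta\Gamma_t\}$, where $\Gamma_t$ is the best factor within which a polynomial of degree $t$ approximates the penalty. This holds for every fixed, continuous, nonnegative spectral penalty that vanishes at zero. For co-regularization, $\Gamma_t$ has a closed form in Chebyshev polynomials. An explicit data-dependent kernel attains the limit, although almost all sample points may be isolated in the graph. The lower bound applies to all learners. For co-regularization and $t\ge1$ it persists, up to an absolute constant, on unions of smooth curves in high dimension.

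## 1. Introduction

Graph-based semi-supervised learning exchanges labeled examples for unlabeled ones. The unlabeled examples define a neighborhood graph with Laplacian $L$, and the graph is used to discard most of a large hypothesis space $\mathcal H$. Manifold regularization (MR) does so with the penalty $\langle f,Lf\rangle$ (Belkin et al., 2006). Sindhwani and Rosenberg (2008) proposed manifold co-regularization (CoMR), which asks only that $f$ be close to a function that is smooth on the graph. We use the variant in their Section 4.2, where the loss is measured on the ambient function:

$$\min_{f\in\mathcal H,\;g}\ \gamma_1\|f\|_{\mathcal H}^2+\gamma_2\langle g,Lg\rangle+\mu\|f-g\|^2+\sum_i V(y_i,f(x_i)).\tag{1}$$

Minimizing over $g$ leaves the penalty $\mu\langle f,\varphi_\kappa(L)f\rangle$, where

$$\varphi_\kappa(x)=\frac{\kappa x}{1+\kappa x},\qquad \kappa=\gamma_2/\mu.\tag{2}$$

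Sindhwani and Rosenberg expressed the resulting reduction in complexity through a data-dependent kernel, and observed large gains over MR. Their bounds are conditional on the unlabeled sample. They leave open how large that sample must be before the reduction becomes available, to CoMR or to any other method.

If a neighborhood has mass $1/N$, a sample of size $u$ has average degree about $u/N$. Analyses of spectral graph methods generally require a connected graph, with $u\gtrsim N\log N$ (Green et al., 2021; Rosa & Rousseau, 2024; García Trillos et al., 2025), or at least a percolating one, with $u\gtrsim N$ (Armstrong & Venkatraman, 2023). We study $u=N^\alpha$ with $\alpha<1$. The graph then breaks into small fragments, and a typical test point has no neighbor. The ambient space can nevertheless pool information across fragments.

Our main result, Theorem 3.1, gives the limiting minimax risk in this regime, including its constant. The risk is a step function of $\alpha$, and the height of each step is the value of a polynomial approximation problem. Section 2 constructs the kernel that attains it, and Section 3 proves its optimality. Section 4 evaluates the steps for CoMR. Coming within a factor of two of the population guarantee takes an exponent $\alpha=1-\Theta(\kappa^{-1/2})$ when $\kappa$ is large and the guaranteed error is small. Thus the graph can remain very sparse, but a larger slack in Eqn. 1 has a polynomial cost in unlabeled data.

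Several of our tools have precedents. The duality between polynomial approximation and moment matching is standard in functional estimation (Lepski et al., 1999; Wu & Yang, 2019). Exponents of the form $1-1/t$ arise in collision and subgraph counting (Raskhodnikova et al., 2009; Klusowski & Wu, 2018). Spectral moments have been estimated from sublinear samples and from random walks (Kong & Valiant, 2017; Cohen-Steiner et al., 2018). These works estimate numbers or spectra, whereas we bound prediction error. Among kernel methods, Cabannes et al. (2021) avoid the graph by penalizing ambient gradients, and Zhai et al. (2024) give upper bounds for regression with spectrally transformed kernels.

## 2. An RKHS for Fragmented Graphs

Let $P$ be a distribution on $\mathcal X$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$. Let $\mathcal H$ be a separable RKHS with measurable kernel $k$, and let $W$ be a symmetric measurable similarity function.

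**Condition 1.** We have $k(x,x)\le1$ and $0\le W\le N$. The degree $d(x)=\int W(x,z)\,dP(z)$ is at most $1$ for $P$-almost every $x$.

For example, $W$ may be $N$ times the indicator of a neighborhood relation whose neighborhoods have mass at most $1/N$. The population Laplacian

$$Lf(x)=\int W(x,z)\big(f(x)-f(z)\big)\,dP(z)$$

is self-adjoint, with spectrum in $[0,2]$.

### 2.1. The Population Kernel

Fix a continuous *penalty* $\varphi:[0,2]\to[0,\infty)$ with $\varphi(0)=0$, not identically zero. For $D\ge1$ and $0<\zeta\le1$, put

$$J(f)=D^{-1}\|f\|_{\mathcal H}^2+\zeta\|f\|^2+Q(f),\qquad Q(f)=\langle f,\varphi(L)f\rangle.\tag{3}$$

For $\varphi=\varphi_\kappa$ this is the population form of the regularizer in Eqn. 1, divided by $\mu$, with a small ridge $\zeta$ added. With squared norm $J$, the space $\mathcal H$ is again an RKHS. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of its kernel in $L^2(P)$. Equivalently, $\lambda_{r+1}$ is the least $\lambda$ such that $\|f\|^2\le\lambda J(f)$ on some subspace of codimension at most $r$.

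**Definition 2.1.** *The distortion $\Gamma_t(\varphi)\in[1,\infty]$ is the infimum of all $\Gamma\ge1$ for which some polynomial $p$ of degree at most $t$ satisfies*

$$\varphi/\Gamma\le p\le\varphi\quad\text{on }[0,2].\tag{4}$$

Since $\varphi(0)=0$, we have $\Gamma_0=\infty$.

### 2.2. The Signed-Walk Kernel

Let $t\ge1$, and let $p(x)=\sum_{j=0}^tp_jx^j$ satisfy Eqn. 4. Choose an integer $v$, and set $H=6\ln N$ and $q=v/(HN)$. Start a walker with sign $+1$ at each of $v$ unlabeled points. Then repeat the following for $t$ rounds.

1. Take a fresh batch of unlabeled points, of size $\mathrm{Poisson}(v)$. Let $S(z)=\sum_aW(x_a,z)$, summed over the positions $x_a$ of the living walkers.
2. Offer each batch point $z$ with $S(z)\le HN$ to at most one walker, choosing walker $a$ with probability $W(x_a,z)/(HN)$.
3. A walker dies unless it receives exactly one offer. A survivor tosses a fair coin. On heads it stays where it is. On tails it moves to the offered point and reverses its sign.

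Let $x_a^j$ and $\epsilon_a^j$ be the position and sign of walker $a$ after round $j$, with $\epsilon_a^j=0$ if it has died. Define

$$\hat E_j(f)=\frac{(2/q)^j}{v}\sum_a\epsilon_a^jf(x_a^0)f(x_a^j),\qquad \hat J(f)=\frac{\|f\|_{\mathcal H}^2}{D}+\zeta\hat E_0(f)+\sum_{j=0}^tp_j\hat E_j(f).$$

Thus $\hat J(f)=D^{-1}\|f\|_{\mathcal H}^2+\mathbf f^TG\mathbf f$, where $\mathbf f$ lists the values of $f$ on the unlabeled sample $U$ and $G$ is a sparse symmetric matrix. Unlike a graph Laplacian, $G$ can be indefinite.

**Theorem 2.2.** *There is a constant $C$, depending only on $p$ and $t$, with the following property. Assume Condition 1, let $N\ge3$ and $0<\varepsilon<1/\Gamma$, and set*

$$m=\frac{CD\ln N}{\zeta\varepsilon^2},\qquad v=\Big\lceil\big(m(HN)^t\big)^{1/(t+1)}\Big\rceil.$$

*Suppose $v\le\varepsilon\zeta N/C$. With probability at least $1-C/N$, the construction uses at most $(2t+1)v$ points, and every $f\in\mathcal H$ satisfies*

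$$(\Gamma^{-1}-\varepsilon)J(f)\le\hat J(f)\le(1+\varepsilon)J(f),\qquad \big|\hat E_0(f)-\|f\|^2\big|\le\varepsilon J(f).\tag{5}$$

*On this event, $\mathcal H$ with squared norm $\hat J$ is an RKHS with kernel*

$$\hat k(x,z)=Dk(x,z)-D^2\,\mathbf k_{Ux}^T(I+DGK_{UU})^{-1}G\,\mathbf k_{Uz},\tag{6}$$

*where $K_{UU}$ is the Gram matrix on $U$ and $\mathbf k_{Ux}=(k(x',x))_{x'\in U}$.*

The proof is in Appendix A. Eqn. 6 has the algebraic form of the point cloud kernel of Sindhwani et al. (2005), with a different matrix $G$. It is defined on all of $\mathcal X$ and is computable in time polynomial in $|U|$. By Eqn. 5, complexity bounds for balls of the population RKHS transfer to $\hat k$, with the radius multiplied by about $\sqrt\Gamma$.

## 3. Matching Bounds on the Risk

### 3.1. The Minimax Problem

The learner knows $\mathcal X$, $k$ and $W$. It receives $\ell$ labeled and $u$ unlabeled independent examples, and its risk is $E\|\hat f-f_\star\|^2$, where $f_\star(x)=E[y\mid x]$. Fix an integer $r\ge1$ and a number $\delta\in(0,1]$.

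**Condition 2.** We have $f_\star\in\mathcal H$, $\|f_\star\|_{\mathcal H}^2\le D$, $\|f_\star\|\le1$ and $|y|\le\ln N$.

**Condition 3.** We have $\lambda_{r+1}J(f_\star)\le\delta$.

Condition 2 describes a supervised problem on the scale of $D$ labels. Condition 3 says that the population regularizer is useful: its left side is the usual bound on the squared distance from $f_\star$ to the span of the first $r$ eigenfunctions.

We let $N\to\infty$ with fixed exponents $0<\omega<\alpha<1$ and

$$D=N^\omega,\qquad u=\lfloor N^\alpha\rfloor,\qquad \ln^3N\le\ell\le D/\ln^2N,\qquad\zeta=1/\ln N.\tag{7}$$

Let $\mathcal R_N$ be the minimax risk over all problems satisfying Conditions 1–3.

**Theorem 3.1.** *Fix $\varphi$, $r$ and $\delta$, and assume Eqn. 7. If the integer $t\ge0$ satisfies*

$$\frac{t+\omega}{t+1}<\alpha<\frac{t+1+\omega}{t+2},\tag{8}$$

*then*

$$\lim_{N\to\infty}\mathcal R_N=\min\{1,\ \delta\,\Gamma_t(\varphi)\}.$$

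*If $P$ is revealed to the learner, the limit is $\delta$.*

The exact price of not knowing $P$ is therefore $\Gamma_t$. Within a step, polynomially more unlabeled data leave the limit unchanged. So does raising the number of labels from $\ln^3N$ to nearly $D$. We make no claim at the endpoints of Eqn. 8.

### 3.2. The Upper Bound

Predicting zero has risk at most $1$, so assume $\Gamma_t<\infty$. Fix $\Gamma>\Gamma_t$ and apply Theorem 2.2 with $\varepsilon=1/\ln N$. Then $v=N^{(t+\omega)/(t+1)+o(1)}$, so for large $N$ its hypothesis holds and $(2t+1)v\le u$.

Let $\hat{\mathcal V}$ be spanned by the top $r$ eigenvectors of $\hat E_0$ relative to $\hat J$. This is uncentered kernel PCA with $\hat k$. Put $\Gamma'=(\Gamma^{-1}-\varepsilon)^{-1}$. By Eqn. 5,

$$\hat E_0\le\Gamma'(\lambda_{r+1}+\varepsilon)\hat J$$

on a subspace of codimension at most $r$. By the min–max principle, the same holds on the $\hat J$-orthogonal complement of $\hat{\mathcal V}$. The component $g$ of $f_\star$ in that complement therefore satisfies

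$$\|g\|^2\le\Gamma'(\lambda_{r+1}+2\varepsilon)\hat J(g)\le\Gamma'(1+\varepsilon)(\lambda_{r+1}+2\varepsilon)J(f_\star)\le\Gamma\delta+o(1),$$

where we used $J(f_\star)\le2+\max\varphi$.

For any distribution with $|y|\le Y$ and any $r$-dimensional function space, the estimator of Forster and Warmuth (2002) has expected squared loss at most $2rY^2/\ell$ above that of the best function in the space. Apply it to $\hat{\mathcal V}$ and clip its output to $[-\ln N,\ln N]$. Estimation adds $o(1)$ to the risk, and so does the failure event of Theorem 2.2. Letting $\Gamma\downarrow\Gamma_t$ proves the upper bound. When $P$ is known, the same argument with $J$ and $\|\cdot\|^2$ in place of their estimates gives $\delta$. □

### 3.3. The Lower Bound

The value $\delta$ is a lower bound even when $P$ is known. Take $P$ uniform on $\lfloor D\rfloor$ points, $k(x,z)=1\{x=z\}$ and $W=0$. Let $y=f_\star(x)$ take independent random values $\pm\sqrt\delta$. Then $J$ is a multiple of $\|\cdot\|^2$, so Conditions 1–3 hold, and the labels reveal a vanishing fraction of the values.

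This settles the case $\Gamma_t=1$. For $\Gamma_t>1$ we use the dual of Definition 2.1.

**Lemma 3.2.** *Let $1\le\Gamma<\Gamma_t(\varphi)$. There are probability measures $\nu_0,\nu_1$, supported on finitely many points $1-\cos2\pi\rho$ with $\rho$ rational, whose moments agree up to order $t$ and which satisfy $\int\varphi\,d\nu_0>\Gamma\int\varphi\,d\nu_1$.*

*Proof.* These points are dense in $[0,2]$, so no polynomial satisfies Eqn. 4 at all of them. The constraints at any $t+1$ points confine $p$ to a compact set. Hence some finite subsystem is infeasible.

Farkas' lemma gives nonnegative multipliers $\nu_0$ for the lower constraints and $\nu_1$ for the upper ones. They satisfy $\int p\,d\nu_0=\int p\,d\nu_1$ for every $p$ of degree at most $t$, and $\Gamma^{-1}\int\varphi\,d\nu_0>\int\varphi\,d\nu_1$. Taking $p=1$ shows that they have the same positive mass, so we may normalize them. □

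Appendix B completes the proof of Theorem 3.1. It places the data on many discretized circles in Euclidean space, with the linear kernel and the two-nearest-neighbor graph. One hidden linear function has spectral measure close to $\nu_1$, and its competitors have spectral measure close to $\nu_0$. The two kinds look alike on every arc of $t+1$ points, and longer arcs are too rare in the sample to help.

## 4. Manifold Co-Regularization

### 4.1. The Steps in Closed Form

Let $T_t$ denote the Chebyshev polynomial of degree $t$.

**Theorem 4.1.** *For $\kappa>0$ and $t\ge1$,*

$$\Gamma_t(\varphi_\kappa)=\frac{T_t(1+1/\kappa)+1}{T_t(1+1/\kappa)-1}=\coth^2\frac{t\theta}{2},\qquad\text{where }\cosh\theta=1+\frac1\kappa.$$

*Proof.* Let $\Gamma>1$. Eqn. 4 forces $p(0)=0$. The map $p\mapsto p/\varphi_\kappa$ is a bijection from the polynomials of degree at most $t$ that vanish at $0$ to those that vanish at $-1/\kappa$. Eqn. 4 asks that the image take values in $[1/\Gamma,1]$ on $[0,2]$.

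Rescale this range to $[-1,1]$. We then need a polynomial bounded by $1$ on $[0,2]$ whose value at $-1/\kappa$ is $(\Gamma+1)/(\Gamma-1)$. By Chebyshev's extremal inequality, one exists exactly when this number is at most $T_t(1+1/\kappa)$. □

In particular, $\Gamma_t\le2$ exactly when $t\ge t_*=\lceil\operatorname{arccosh}(3)/\theta\rceil$, which is about $1.25\sqrt\kappa$ for large $\kappa$. For $\delta<1/2$, the critical exponent for reaching risk $2\delta$ is thus $1-(1-\omega)/(t_*+1)$.

*Table 1.* Some steps for $\kappa=100$ and $D=\sqrt N$.

| $t$ | Step begins at $\alpha=$ | $\Gamma_t$ |
|---|---|---|
| 1 | 0.750 | 201 |
| 2 | 0.833 | 50.8 |
| 5 | 0.917 | 8.69 |
| 13 | 0.964 | 1.90 |

### 4.2. Manifold Regularization

For MR we have $\varphi(x)=x$ and $\Gamma_1=1$, so the whole benefit arrives on the first step. On that step the optimal polynomial for CoMR is also a multiple of $x$, and $\Gamma_1(\varphi_\kappa)=1+2\kappa$. An MR penalty is therefore minimax optimal there even under the CoMR assumption. The worst-case advantage of CoMR begins only on later steps.

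Powers of the Laplacian, as used in the experiments of Sindhwani and Rosenberg (2008), delay the benefit further. If $\varphi(x)=\varphi_\kappa(x^j)$, a polynomial satisfying Eqn. 4 must vanish to order exactly $j$ at zero. Hence $\Gamma_t=\infty$ for $t<j$, and the limiting risk is that of predicting zero.

### 4.3. Smooth Manifolds

The lower bound does not depend on the data being discrete.

**Theorem 4.2.** *There is an absolute constant $c>0$ such that the following holds. Let $\varphi=\varphi_\kappa$, and assume Eqns. 7 and 8 with $t\ge1$. Restrict Conditions 1–3 to problems in which*

- *$P$ is supported on a disjoint union of closed $C^2$ curves in Euclidean space, with reach at least $c$ and total length of order $N$;*
- *$P$ has density in $[c,1/c]$ with respect to normalized arc length;*
- *$k$ is the linear kernel, and $W$ is a multiple of the indicator that two points lie within a fixed distance.*

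*The minimax risk then lies between $c\min\{1,\delta\Gamma_t\}-o(1)$ and $\min\{1,\delta\Gamma_t\}+o(1)$.*

The proof is in Appendix C. The curves lie in a space whose dimension grows with $N$. We do not claim the lower bound in a fixed ambient dimension.

## 5. Conclusion

For ambient targets and a fixed spectral penalty, the unlabeled sample size determines a polynomial degree, and that degree determines the limiting minimax risk. A kernel built from short signed walks attains this risk on graphs that are almost entirely disconnected. The exact constant on smooth manifolds, and the case of targets outside the ambient space, remain open.

## A. Proof of Theorem 2.2

The hypotheses give $vq^t\ge m$ and $D\le m\le v\le N$. In particular, for large $C$ every batch has at most $2v$ points, except with probability $O(1/N)$.

**Independent Walkers.** Condition on the current positions. By the Poisson marking theorem, the offers to different walkers form independent Poisson processes, with intensities

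$$qW(x_a,z)\,1\{S(z)\le HN\}\,dP(z).$$

Define the *ideal process* by dropping the indicator. Its walkers are independent and identically distributed. An ideal walker at $x$ survives a round with offered point $z$ according to the measure $qe^{-qd(x)}W(x,z)\,dP(z)$.

Since $W$ is symmetric and $d\le1$, induction gives two facts. The walker survives $j$ rounds with probability at most $q^j$, given its starting point. Its position after $j$ rounds, on the event of survival, has law at most $q^jP$.

Hence, in the ideal process and for almost every fixed $z$, $S(z)/N$ is a sum of independent $[0,1]$-valued variables with total mean at most $v/N\le1$. It follows that $Ee^{S(z)/N}\le e^{e-1}$ and $\Pr\{S(z)>HN\}\le6N^{-6}$.

Couple the two processes until an offer is dropped. The expected number of dropped offers in a round is at most

$$qE\int S\,1\{S>HN\}\,dP\le6N^{-4},$$

because $S\le N^2$. We may therefore work with the ideal process.

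**Expectation.** Put $\tilde Lf(x)=e^{-qd(x)}Lf(x)$. After one round from $x$, the expectation of the sign times the value of $f$ is $(q/2)\tilde Lf(x)$. By the Markov property, $E\hat E_j(f)=\langle f,\tilde L^jf\rangle$. Both $L$ and $\tilde L$ have norm at most $2$, and $\|\tilde L-L\|\le2q$. Thus

$$\big|E\hat E_j(f)-\langle f,L^jf\rangle\big|\le j2^jq\|f\|^2\le j2^j(q/\zeta)J(f).\tag{9}$$

**Concentration.** Work in the Hilbert space $(\mathcal H,J)$, and let $\psi_x$ represent evaluation at $x$. Since $f(x)^2\le DJ(f)$, we have $J(\psi_x)\le D$. The operator $\Sigma=E\,\psi_x\otimes\psi_x$ has trace at most $D$ and norm at most $1/\zeta$.

The form $\hat E_j$ is represented by the average of $v$ independent copies of

$$Z=(2/q)^j\epsilon^j\,(F+F^*)/2,\qquad F=\psi_{x^0}\otimes\psi_{x^j}.$$

We have $\|Z\|\le(2/q)^jD$. The inequality $(F+F^*)^2\preceq2(FF^*+F^*F)$ and the two facts about survival give $EZ^2\preceq4^jq^{-j}D\Sigma$. So the centered summands $(Z-EZ)/v$ have norm at most $b=2^{t+1}D/m$. Their total variance is at most

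$$\mathbf V=4^t(D/m)(\Sigma+e\otimes e),$$

for any unit vector $e$. Here $\|\mathbf V\|\le2\cdot4^tD/(m\zeta)$ and $\operatorname{tr}\mathbf V/\|\mathbf V\|\le D+1$.

The intrinsic matrix Bernstein inequality (Tropp, 2015, Theorem 7.3.1) bounds the probability of a deviation of norm at least $\eta$ by

$$8\,\frac{\operatorname{tr}\mathbf V}{\|\mathbf V\|}\exp\Big(-\frac{\eta^2/2}{\|\mathbf V\|+b\eta/3}\Big),\qquad\text{for }\eta\ge\|\mathbf V\|^{1/2}+b/3.$$

In infinite dimension, apply it to increasing finite-dimensional compressions containing $e$.

Take $\eta=\varepsilon/(2+2\sum_j|p_j|)$. For large $C$ the probability is at most $1/N$, and the right side of Eqn. 9 is at most $\eta J(f)$. A union bound over $j$ shows that $\hat J(f)$ is within $\varepsilon J(f)$ of

$$D^{-1}\|f\|_{\mathcal H}^2+\zeta\|f\|^2+\langle f,p(L)f\rangle.$$

By Eqn. 4 this quantity lies between $J(f)/\Gamma$ and $J(f)$. Together with the case $j=0$, this proves Eqn. 5.

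**Reproducing Property.** By Eqn. 5, $\hat J$ is an equivalent squared Hilbert norm. Suppose $(I+DGK_{UU})\beta=0$. Then $f=\beta^T\mathbf k_{U\cdot}$ has $\hat J(f)=0$, so $K_{UU}\beta=0$ and hence $\beta=0$. The inverse in Eqn. 6 therefore exists.

Now let $\beta=D^2(I+DGK_{UU})^{-1}G\mathbf k_{Uz}$ and $g=Dk(\cdot,z)-\beta^T\mathbf k_{U\cdot}$. Then $G\mathbf g=\beta/D$. The $\hat J$-inner product of any $f$ with $g$ is

$$f(z)-\mathbf f^T\beta/D+\mathbf f^TG\mathbf g=f(z).\qquad\square$$

## B. Proof of the Lower Bound in Theorem 3.1

We carry an integer parameter $h$ and put $t'=ht+2(h-1)$. Theorem 3.1 uses $h=1$, so that $t'=t$. Appendix C uses $h=4$.

Fix $1\le\Gamma<\Gamma_{t'}$. Take $\nu_0,\nu_1$ from Lemma 3.2 at degree $t'$, and let $a_i=\int\varphi\,d\nu_i$, so that $a_0>\Gamma a_1$. Write each support point as $x=1-\cos\xi_x$.

Fix a small $\varepsilon>0$ and an even $n\ge4$ with $9a_0/n\le\varepsilon$. Fix an integer $\Lambda>4(t'+h+1)$ such that every $\Lambda\xi_x$ is a multiple of $2\pi$. These choices do not depend on $N$. Set

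$$M=\lfloor D/\ln N\rfloor,\qquad R=\lfloor N/(M\Lambda)\rfloor,\qquad N_0=MR\Lambda.$$

**The Features.** For all large $M$ there is a simple $n$-regular graph on $\{1,\dots,M\}$ whose nontrivial eigenvalues are at most $3\sqrt n$ in absolute value (Friedman, 2008). Let $I_b$ be the set of neighbors of vertex $b$. Draw $s$ uniformly from $\{\pm1\}^M$, and let $\Pi_b$ be the orthogonal projection of $\mathbb R^{I_b}$ onto the line through $s_{I_b}$.

*Block* $b$ consists of $R$ circles, each with sites indexed by $\mathbb Z_\Lambda$. Independently on each circle, draw the $\mathbb R^{I_b}$-valued process

$$z(j)=\sum_x\Big(\sqrt{\nu_0(x)}\,(I-\Pi_b)+\sqrt{\nu_1(x)}\,\Pi_b\Big)\big(g_x\cos j\xi_x+g_x'\sin j\xi_x\big),$$

where the $g_x,g_x'$ are independent standard Gaussian vectors. Its covariance at lag $j$ is

$$(I-\Pi_b)\int T_j(1-x)\,d\nu_0+\Pi_b\int T_j(1-x)\,d\nu_1.$$

For $j\le t'$ the two integrals agree. Therefore *the law of $z$ on any $t'+1$ consecutive sites does not depend on $s$.*

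Let $L_0f(j)=f(j)-\frac12(f(j-1)+f(j+1))$, acting on $\mathbb Z_\Lambda$ with the uniform distribution. The term indexed by $x$ in $z$ is an eigenfunction of $L_0$ with eigenvalue $x$. So the $n\times n$ matrices with entries $\langle z_i,z_{i'}\rangle$ and $\langle z_i,\varphi(L_0)z_{i'}\rangle$ have expectations

$$I\qquad\text{and}\qquad a_0(I-\Pi_b)+a_1\Pi_b.\tag{10}$$

Choose a finite-valued quantizer $\chi:\mathbb R\to[-A,A]$ so fine that replacing $z_i$ by $\chi(z_i)$ changes both expectations by at most $\varepsilon/2$ in operator norm. We call the values $\chi(z_i(j))$ the *features* of site $j$.

The number $R$ grows polynomially in $N$. By Hoeffding's inequality and a union bound, the following *good event* has probability $1-o(1)$: in every block, the two feature matrices, averaged over its circles, are within $\varepsilon$ of Eqn. 10.

**The Point Cloud.** Give each of the $N_0$ sites its own vector $e_j$ from a uniformly random orthonormal basis of $\mathbb R^{N_0}$. Represent site $j$ of a circle in block $b$ by

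$$x_j=\Big(\frac{e_j+e_{j+1}}2,\ \Phi_j\Big)\in\mathbb R^{N_0}\times\mathbb R^M,\qquad(\Phi_j)_i=\frac{\chi(z_i(j))}{4A\sqrt n}\,1\{i\in I_b\}.$$

Since $|\Phi_j|\le1/4$, these points lie in the unit ball. Consecutive sites have squared distance at most $3/4$, and all other pairs have squared distance at least $1$.

Let $P$ be uniform on the points, let $k$ be the linear kernel on the unit ball, and put $W(x,x')=\frac{N_0}2\,1\{0<|x-x'|<0.9\}$. Condition 1 holds, and $L$ acts as $L_0$ on each circle. Neither $k$ nor $W$ depends on the random choices.

**Conditions 2 and 3.** For $c\in\mathbb R^M$, let $f_c(x)=4A\,c^T\Phi$. On block $b$ it equals $n^{-1/2}\sum_{i\in I_b}c_i\chi(z_i)$.

We have $\sum_b|c_{I_b}|^2=n|c|^2$. If $c\perp s$, the eigenvalue bound also gives

$$\sum_b|\Pi_bc_{I_b}|^2=\frac1n\sum_b\Big(\sum_{i\in I_b}c_is_i\Big)^2\le9|c|^2.$$

On the good event it follows that

$$\Big|\|f_c\|^2-\frac{|c|^2}M\Big|\le\varepsilon\frac{|c|^2}M,\qquad Q(f_s)\le a_1+\varepsilon,\qquad Q(f_c)\ge(a_0-2\varepsilon)\frac{|c|^2}M\ \ \text{for }c\perp s.$$

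Moreover $\|f_s\|_{\mathcal H}^2=16A^2M=o(D)$, so $J(f_s)\le a_1+\varepsilon+o(1)$.

A general linear function is $f=f_c+f'$, where $f'$ uses only the first $N_0$ coordinates. Then

$$\|f'\|^2\le\|f'\|_{\mathcal H}^2/N_0\le(D/N_0)J(f)=o(1)J(f).$$

Since $\varphi$ is bounded, this also gives $Q(f_c)\le(1+o(1))J(f)$. Using the hyperplane $c\perp s$, we obtain

$$\lambda_{r+1}\le\lambda_2\le\frac{1+\varepsilon}{a_0-2\varepsilon}+o(1).$$

Thus $\lambda_{r+1}J(f_s)\le1/\Gamma$ for small $\varepsilon$ and large $N$. Set

$$y=f_\star(x)=\sqrt\eta\,f_s(x),\qquad\eta=\min\{(1+\varepsilon)^{-1},\delta\Gamma\}.$$

Then $|y|\le A\sqrt n$. On the good event, Conditions 2 and 3 hold and $\|f_\star\|^2\ge(1-\varepsilon)\eta$.

**What One Block Reveals.** We now work under the unconditioned random construction. Give the learner $\mathrm{Poisson}(2u)$ unlabeled points, which is at least $u$ with probability $1-o(1)$. Sites are then occupied independently, with a probability $q\asymp u/N$. Eqn. 8 gives

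$$q\to0,\qquad Rq^{t+1}\to\infty,\qquad Rq^{t+2}\to0.\tag{11}$$

A *cluster* is a maximal set of occupied sites on a circle with successive gaps at most $h$. Its *type* records the relative positions of its sites and the features at all sites within distance $h-1$ of it. Different clusters on one circle have correlated features, and this correlation does depend on $s$. The next lemma shows that it cannot be detected without knowing which clusters share a circle.

**Lemma B.1.** *Given $s$, the multiset of cluster types in a block is within $o(1)$ in total variation of a law that does not depend on $s$. This holds uniformly in $s$, and also with $R-1$ circles.*

*Proof.* By Eqn. 11, with probability $1-o(1)$ no circle of the block has more than $t+1$ occupied sites. It suffices to consider the counts of the finitely many types $\tau$ with $j(\tau)\le t+1$ sites. Such a type involves at most $t'+1$ consecutive sites, so the probability $\pi_\tau$ of its feature pattern does not depend on $s$. Discard the types with $\pi_\tau=0$.

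The number of nonempty circles is binomial, with success probability at most $\Lambda q$. Replacing it by a Poisson variable with the same mean costs at most $\Lambda q$ in total variation (Barbour & Hall, 1984).

Write the count of type $\tau$ as $S_\tau+Y_\tau$, where $S_\tau$ counts circles on which a cluster of this type is the only cluster. The $S_\tau$ are now independent Poisson variables, independent of the vector $Y$, with

$$ES_\tau=R\Lambda\pi_\tau q^{j(\tau)}(1-q)^{\Lambda-j(\tau)}.$$

The mean of $S_\tau+Y_\tau$ has the same form, with $\Lambda-j(\tau)$ replaced by the number of sites that the type requires to be empty. So $EY_\tau$ does not depend on $s$ and is $O(Rq^{j(\tau)+1})$. Since $Y_\tau$ is compound Poisson with jumps at most $\Lambda$, its variance is at most $\Lambda EY_\tau$.

Shifting a Poisson variable of mean $a$ by one changes its law by at most $a^{-1/2}$ in total variation. Hence the distance between the laws of $S+Y$ and $S+\lfloor EY\rfloor$ is at most

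$$\sum_\tau\frac{1+\sqrt{\Lambda EY_\tau}}{\sqrt{ES_\tau}}=O\big((Rq^{t+1})^{-1/2}+q^{1/2}\big)=o(1).$$

The second law does not depend on $s$. □

**The Risk.** Let $X\sim P$ be a test point. Condition on its block $b$ and on the signs outside $I_b$. Call a block *near* if its index set meets $I_b$. There are at most $n^2$ near blocks. Reveal the following to the learner:

- all features, sample locations and labels in the other blocks;
- the multiset of cluster types in each near block, omitting the circle of $X$;
- the features within distance $h-1$ of the site of $X$.

With probability $1-o(1)$, no labeled point falls in a near block, because $\ell=o(M)$. With probability $1-o(1)$, no unlabeled point falls on the circle of $X$.

On these events, the learner's input and $X$ can be simulated from the revealed information without knowing $s_{I_b}$. Indeed, the multiplicities at occupied sites are independent of the features. The Gram matrix of the first $N_0$ coordinates is determined by what was revealed. Given that matrix, the coordinates form a uniformly rotated configuration.

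The revealed parts are independent given $s$. The laws of the first and third do not involve $s_{I_b}$, and Lemma B.1 covers the second. So, up to $o(1)$ in total variation, $s_{I_b}$ is independent of the input and of $X$.

The value $f_\star(X)$ is a bounded function of $X$ and $s_{I_b}$ that is odd in $s_{I_b}$. We may clip $\hat f$ to $[-A\sqrt n,A\sqrt n]$ without increasing its loss. Then $E\hat f(X)f_\star(X)=o(1)$, and

$$E\big(\hat f(X)-f_\star(X)\big)^2\ge Ef_\star(X)^2-o(1)\ge(1-\varepsilon)\eta-o(1).$$

The loss is bounded, so the complement of the good event contributes $o(1)$. Some problem satisfying Conditions 1–3 therefore has risk at least $(1-\varepsilon)\eta-o(1)$. With $h=1$, letting $\varepsilon\downarrow0$ and $\Gamma\uparrow\Gamma_t$ completes the proof. □

## C. Proof of Theorem 4.2

The upper bound follows from Theorem 3.1. For the lower bound, use Appendix B with $h=4$, so that $t'=4t+6$. All comparison constants below are absolute.

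**The Curves.** Let $B$ be the centered cubic B-spline. It is nonnegative, $C^2$ and supported on $[-2,2]$, with $\sum_jB(w-j)=1$ and $\sum_jjB(w-j)=w$. The four translates that are nonzero on $[0,1]$ are linearly independent there. So there is a bounded $B^*$, supported on $[0,1]$, with $\int B^*(w)B(w-j)\,dw=1\{j=0\}$.

Replace each discrete circle by the curve

$$x(w)=\sum_jB(w-j)\,x_j,\qquad w\in\mathbb R/\Lambda\mathbb Z.$$

Let $P$ choose a curve and a parameter $w$ uniformly. The first two derivatives of $x$ are bounded.

On one curve we have $|x(w)-x(w')|\asymp\min\{1,|w-w'|\}$. For nearby parameters, the lower bound follows by applying $\sum_jjB(w-j)=w$ to the first $N_0$ coordinates. For distant parameters, those coordinates are orthogonal and have norm bounded below. The latter argument also separates different curves by a constant.

The reach is the infimum of $|x-x'|^2/(2\operatorname{dist}(x'-x,\mathrm{Tan}_x))$ over pairs of distinct points (Federer, 1959, Theorem 4.18), so it is bounded below. The claims on length and density follow from the bounds on speed.

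Take $W=\frac{N_0}2\,1\{|x-x'|\le c_0\}$ with $c_0$ small. It joins only points on the same curve with $|w-w'|\le1$, and it joins all such points with $|w-w'|\le c_1$, for some $c_1>0$. Condition 1 follows.

**Comparison of Norms.** Normalize sums and integrals as averages. Let $\mathcal S$ send a sequence $a$ to $\sum_ja_jB(\cdot-j)$, and let $\mathcal Dg(j)=\int B^*(w)g(w+j)\,dw$. Both maps are bounded in $L^2$, and $\mathcal{DS}$ is the identity. Moreover,

$$\langle\mathcal Sa,L\mathcal Sa\rangle\lesssim\|(\mathcal Sa)'\|^2\lesssim\langle a,L_0a\rangle,$$

$$\langle\mathcal Dg,L_0\mathcal Dg\rangle\lesssim\|g(\cdot+1)-g\|^2\lesssim\langle g,Lg\rangle.$$

The first line uses that $(\mathcal Sa)'$ is a quadratic spline with coefficients $a_{j+1}-a_j$. The last inequality follows from Parseval's identity and $1-\cos\xi\lesssim\int_0^{c_1}(1-\cos w\xi)\,dw$.

A linear function with values $a$ on the discrete circles equals $\mathcal Sa$ on the curves. For CoMR,

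$$Q(f)=\min_g\big\{\kappa\langle g,Lg\rangle+\|f-g\|^2\big\}.$$

Transferring minimizers by $\mathcal S$ and $\mathcal D$ shows that the discrete and smooth versions of $Q$ agree up to constants, uniformly in $\kappa$. The same is then true of $\|f\|^2$, of $J(f)$ and of $\lambda_{r+1}$. After $f_\star$ is multiplied by a small absolute constant, Conditions 2 and 3 hold on the good event, and $\|f_\star\|^2\gtrsim\eta$.

**The Risk.** Call site $j$ occupied if a sample point has its parameter in $[j,j+1)$. Such a point depends only on $x_{j-1},\dots,x_{j+2}$. The first $N_0$ coordinates of two points are orthogonal unless their sites lie on one circle within distance $4$. Positions inside the unit intervals are independent and uniform.

Cluster types with $h=4$ therefore suffice for the simulation in Appendix B. That argument gives risk at least a constant times $\min\{1,\delta\Gamma_{4t+6}\}$, less $o(1)$. Finally, $4t+6\le10t$ and $\tanh10x\le10\tanh x$, so Theorem 4.1 gives $\Gamma_{4t+6}\ge\Gamma_t/100$. □
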